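# Variational inequalities on weakly compact sets under completely continuous perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\Omega$ be a weakly compact convex subset of a separable reflexive Banach space. Let $T$ be a bounded continuous mapping on $\Omega$ that satisfies Chiang's (WSC) condition, or is monotone, or is a sum of such mappings. We prove that the variational inequality for $T+C$ on $\Omega$ is solvable for every completely continuous $C$, regular or not, if and only if the solutions for $T$ belonging to a compact set of right-hand sides never contain a closed copy of $[0,\infty)$. When the norm and its dual are locally uniformly convex, the same criterion for bounded copies decides whether the exceptional family alternative on a cone survives all such perturbations. For maximal monotone mappings with bounded domain, we also compute the infimal size of a completely continuous perturbation that destroys solvability.

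**Keywords** Complete continuity · Variational inequalities · Stable solvability · Exceptional families of elements

## 1 Introduction

In what follows, $X$ is a separable reflexive real Banach space with dual $X^*$, and $\Omega\subset X$ is nonempty, closed and convex. Thus $\Omega$ is weakly compact exactly when it is bounded. Topological terms refer to the norm unless we say otherwise. A mapping $T:\Omega\to X^*$ is *bounded* if it is bounded on bounded sets.

The variational inequality $\mathrm{VI}(T,\Omega)$ asks for $x\in\Omega$ such that
$$\langle T(x),u-x\rangle\ge 0\quad\text{for all } u\in\Omega .$$
For multivalued $T$, the problem $\mathrm{GVI}(T,\Omega)$ asks for this inequality with some $y\in T(x)$ in place of $T(x)$.

On a cone, $\mathrm{VI}(T,\Omega)$ is the complementarity problem $\mathrm{NCP}(T,\Omega)$. Suppose that the normalized duality mapping $J$ is single valued. An *exceptional family of elements* (EFE) for $(T,\Omega)$ is then a family $\{x_r:r>0\}$ such that $\|x_r\|\to\infty$ as $r\to\infty$ and each $x_r$ solves $\mathrm{NCP}(T+t_rJ,\Omega)$ for some $t_r>0$.

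A mapping $C:\Omega\to X^*$ is *completely continuous* if it is continuous and sends bounded sets to relatively compact sets. It is *regular* if it also sends weakly convergent sequences to convergent ones. Bianchi, Hadjisavvas and Schaible [1] obtained existence results on weakly compact sets for regular completely continuous mappings. Chiang [5] showed that the much weaker (WSC) condition is enough. For single valued $T$, it reads
$$x_n\xrightarrow{w}x\ \Longrightarrow\ \liminf_{n\to\infty}\langle T(x_n),u-x_n\rangle\le\langle T(x),u-x\rangle\quad\text{for all }u\in\Omega .$$
This is the sequential form of Ky Fan hemicontinuity. Pseudomonotonicity in the sense of Brezis [2] is weaker still; see [15].

Both conditions survive the addition of a regular completely continuous mapping. Without regularity they may be lost, and solutions may be lost with them. On the other hand, no regularity is needed for the fields $I-C$ on a Hilbert space [10]. More generally, none is needed if $T$ is bounded, continuous and of class $(S)_+$, which means that $x_n\xrightarrow{w}x$ and $\limsup\langle T(x_n),x_n-x\rangle\le0$ imply $x_n\to x$; see [4]. For completely continuous perturbations of general monotone mappings, one usually obtains only approximate solutions unless a compactness hypothesis is added; see [11].

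Our aim is to decide exactly when regularity can be dropped. Borrowing a term of Furi, Martelli and Vignoli [9], we call $(T,\Omega)$ *stably solvable* if $\mathrm{VI}(T+C,\Omega)$ has a solution for every completely continuous $C$.

The closest converse theorems known to us are those of Klee and of Ernst and Théra. Klee [12] proved that a convex set in a normed space has the fixed point property only if it is compact. Ernst and Théra [8] proved that a bounded linear operator on a Hilbert space gives solvable problems on all bounded closed convex sets, for all right-hand sides, only if it is pseudomonotone. Here the mapping is nonlinear and the set is fixed.

Section 2 shows that bounded continuous (WSC) mappings are monotone up to compact seminorms, in a sense that we call the (CM) condition. It also introduces escaping branches, which are bounded paths of solutions without cluster points. Section 3 proves that, under (CM) and on a weakly compact set, stable solvability is equivalent to the absence of escaping branches. It then treats complementarity problems and maximal monotone mappings.

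## 2 The (CM) condition

For a nonempty compact set $M\subset X^*$, put $|v|_M=\max_{m\in M}|\langle m,v\rangle|$. We call $p=|\cdot|_M$ a *compact seminorm* and write $\|p\|=\max_{m\in M}\|m\|$. The following facts are elementary.

- Finite sums of compact seminorms are compact.
- If the $p_k$ are compact and $\|p_k\|\to0$, then $\sup_kp_k$ is compact.
- If $p$ is compact and $v_n\xrightarrow{w}0$, then $p(v_n)\to0$.
- There is a compact seminorm $p_0$ with $\|p_0\|\le1$ that vanishes only at $0$. One may take $p_0(v)=\sup_k|\langle h_k,v\rangle|/k$, where the unit functionals $h_k$ separate the points of $X$.

A bounded continuous mapping $T:\Omega\to X^*$ satisfies the **(CM) condition** if, for every compact $\Gamma\subset\Omega$, there are compact seminorms $q_r$ $(r>0)$ such that $\|q_r\|\to0$ as $r\to0$ and
$$\langle T(x)-T(u),x-u\rangle\ge-q_r(x-u)\quad\text{whenever } u\in\Gamma,\ x\in\Omega,\ \|x-u\|\le r. \tag{1}$$
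This is related to Dubinskii's semibounded variation [7], but one of the two points is confined to a compact set. The condition is preserved by sums and by restriction to closed convex subsets. Taking $\Gamma=\{x\}$, we see that it implies
$$x_n\xrightarrow{w}x\ \Longrightarrow\ \liminf_{n\to\infty}\langle T(x_n),x_n-x\rangle\ge0, \tag{2}$$
which is equivalent to condition (iv) of [5, Theorem 3.2].

**Theorem 2.1** *Every bounded continuous mapping $T:\Omega\to X^*$ that satisfies the* (WSC) *condition satisfies the* (CM) *condition.*

*Proof* Put $m(x,u)=\langle T(x)-T(u),u-x\rangle$. Applying (WSC) to subsequences shows that its $\liminf$ may be replaced by $\limsup$. Since $T$ is bounded and continuous, it follows that
$$x_n\xrightarrow{w}x,\quad u_n\to u\ \Longrightarrow\ \limsup_{n\to\infty} m(x_n,u_n)\le m(x,u). \tag{3}$$
Let $\Gamma\subset\Omega$ be nonempty and compact, and set
$$\omega(s)=\sup\{\|T(x)-T(u)\|:u\in\Gamma,\ x\in\Omega,\ \|x-u\|\le s\}.$$
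This function is finite and nondecreasing, and $\omega(s)\to0$ as $s\to0$. Fix $r>0$. For $k\in\mathbb Z$, let
$$A_k=\{x-u:\ u\in\Gamma,\ x\in\Omega,\ \|x-u\|\le r,\ m(x,u)\ge2^{-k}\}.$$
By (3) and the Eberlein–Šmulian theorem, these sets are weakly compact. They increase with $k$ and are empty when $2^{-k}>r\omega(r)$. If all of them are empty, take $q_r=0$. Otherwise consider only the nonempty ones.

Let $s_k$ be the least norm of an element of $A_k$. Then $2^{-k}\le s_k\omega(s_k)$, so $s_k>0$ and
$$a_k:=2^{-k}/s_k\le\omega(s_k)\le\omega(r).$$
The sequence $s_k$ is nonincreasing. If it tends to $0$, then $a_k\le\omega(s_k)\to0$. If it does not, then $a_k\to0$ by definition.

Weak compactness provides a finite set $G_k$ of unit functionals with $|v|_{G_k}>s_k/2$ on $A_k$. The seminorm $q_r=\sup_k4a_k|\cdot|_{G_k}$ is compact, and $\|q_r\|\le4\omega(r)$. If $x,u$ are as in (1) and $2^{-k}\le m(x,u)<2^{1-k}$, then
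$$q_r(x-u)\ge2a_ks_k=2^{1-k}>m(x,u).$$
If $m(x,u)\le0$, then (1) is trivial. □

*Remark 2.1* Let $A:\Omega\times\Omega\to X^*$ be continuous, with $\langle A(x,x)-A(x,u),x-u\rangle\ge0$. Assume that $A(B\times\Gamma)$ is relatively compact whenever $B$ is bounded and $\Gamma$ is compact. If $T(x)=A(x,x)$ is bounded, then it satisfies (CM). Indeed, one may define $q_r$ by the closure of
$$\{A(x,u)-A(u,u):u\in\Gamma,\ x\in\Omega,\ \|x-u\|\le r\}.$$
This covers bounded continuous monotone mappings and completely continuous mappings. By Rellich's theorem, it also covers $-\operatorname{div}a(\xi,u,\nabla u)$ on $W_0^{1,p}$ of a bounded domain, $1<p<\infty$, when $a$ is a Carathéodory function of growth $p-1$ that is monotone in the gradient. Strict monotonicity is not needed.

### 2.1 Escaping branches

A continuous path $\gamma:[0,\infty)\to\Omega$ is *escaping* if its image is bounded and $\gamma(t_n)$ diverges for every sequence $t_n\to\infty$. It is an **escaping branch** of $(T,\Omega)$ if, in addition, there is a compact set $L\subset X^*$ such that every $\gamma(t)$ solves $\mathrm{VI}(T-f,\Omega)$ for some $f\in L$.

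**Lemma 2.1** *The image of an escaping path contains the image of an injective escaping path with the same initial point. An injective escaping path is a homeomorphism onto a closed set.*

*Proof* An escaping path $\gamma$ is a proper mapping, so its image $R$ is closed and locally compact. This gives the second assertion. The path extends continuously to $[0,\infty]$, with values in the one-point compactification of $R$. A path connected Hausdorff space is arcwise connected [16, Sect. 31]. Take an arc from $\gamma(0)$ to $\infty$ and delete its last point. □

So an escaping branch exists exactly when the solutions belonging to some compact set of right-hand sides contain a bounded closed copy of $[0,\infty)$.

The first example shows that this property is not inherited by subsets in the way that $(S)_+$ is.

*Example 2.1* On $\ell^2$, let $T(x)=(-x_2,x_1,-x_4,x_3,\dots)$. Since $\langle T(x),x\rangle=0$, this mapping satisfies (WSC) and is not of class $(S)_+$. Let $B$ be the closed unit ball. A solution of $\mathrm{VI}(T-f,B)$ satisfies $T(x)+\lambda x=f$ with $0\le\lambda\le\|f\|$. Hence
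$$x=(\lambda f-T(f))/(1+\lambda^2).$$
These points form a relatively compact set when $f$ ranges over a compact set, so $(T,B)$ has no escaping branch.

Now let $K=\{x\in B:x_{2i}=0\text{ for all }i\}$. Every point of $K$ solves $\mathrm{VI}(T,K)$. The polygonal path through the unit vectors $e_1,e_3,e_5,\dots$ is therefore an escaping branch of $(T,K)$.

The second example shows that paths cannot be replaced by sequences.

*Example 2.2* For $\kappa\in\{0,1\}$, define $T_\kappa:\ell^2\to\ell^2$ by
$$T_\kappa(x)_i=x_i\,(1-x_i^2-\kappa x_{i-1}^2-\kappa x_{i+1}^2)^2,\qquad x_0=0 .$$
Both mappings are bounded, continuous and weakly sequentially continuous. By Fatou's lemma, $\langle T_\kappa(x),x\rangle$ is weakly sequentially lower semicontinuous. Hence both satisfy (WSC). Both vanish at every $e_n$, so both have noncompact solution sets on $B$.

The mapping $T_1$ vanishes on the arcs $e_n\cos s+e_{n+1}\sin s$, $0\le s\le\pi/2$. Together these arcs form an escaping branch of $(T_1,B)$.

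In contrast, $(T_0,\Omega)$ has no escaping branch for any $\Omega$. Suppose that $\gamma$ is one, and put $\varphi(s)=s^2(1-s^2)^2$. If $t_n\to\infty$ and $\gamma(t_n)\xrightarrow{w}x$, testing the inequalities with $u=x$ gives
$$\limsup_{n\to\infty}\sum_i\varphi(\gamma_i(t_n))\le\sum_i\varphi(x_i).$$
Since $\varphi\ge0$, the sequences $(\varphi(\gamma_i(t_n)))_i$ converge in $\ell^1$. Consequently, there is $N$ such that $|\gamma_i(t)|\ne1/2$ for all $i,t\ge N$.

Choose $N'\ge N$ with $|\gamma_i(N)|<1/2$ for $i\ge N'$. By continuity, $|\gamma_i(t)|<1/2$ for all $i\ge N'$ and $t\ge N$. As $s^2\le2\varphi(s)$ for $|s|\le1/2$, the convergence in $\ell^1$ forces $\gamma(t_n)\to x$. This is a contradiction.

## 3 Existence results for perturbed variational inequalities

A multivalued mapping is *completely upper semicontinuous* if it has closed graph and sends bounded sets to relatively compact sets. Our main result is as follows.

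**Theorem 3.1** *Let $\Omega$ be a nonempty weakly compact convex subset of a separable reflexive Banach space $X$. Let $T:\Omega\to X^*$ be bounded and continuous, and assume that $T$ satisfies the* (WSC) *condition or, more generally, the* (CM) *condition. Then the following are equivalent.*

(i) *$(T,\Omega)$ is stably solvable.*

(ii) *$\mathrm{GVI}(T+C,\Omega)$ has a solution for every completely upper semicontinuous $C$ with nonempty convex values.*

(iii) *$(T,\Omega)$ has no escaping branch.*

Theorem 3.1 differs from the earlier existence results in three ways.

(1) Its condition is necessary as well as sufficient, for each individual mapping and set.

(2) It needs neither the $(S)_+$ property nor compactness of solution sets. By Example 2.2, $T_0$ is stably solvable on every bounded closed convex subset of $\ell^2$, whereas $T_1$ is not stably solvable on the unit ball.

(3) The perturbed mapping need not be pseudomonotone. For instance, $T_0(x)+\|x\|e_1$ fails to be so along the sequence $e_n$.

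The space $X$ has an equivalent norm which, together with its dual norm, is locally uniformly convex [6, Chap. II]. We call such a norm *admissible*, and from now on $J$ is its duality mapping. This mapping is single valued, bounded and continuous, and for bounded sequences
$$\limsup_{n\to\infty}\langle J(v_n)-J(v),v_n-v\rangle\le0\ \Longrightarrow\ v_n\to v. \tag{4}$$
Suppose that $T$ satisfies (2), that $\{h_n\}\subset X^*$ is relatively compact, and that the $\varepsilon_n$ lie in a compact subset of $(0,\infty)$. Then (4) gives
$$x_n\xrightarrow{w}x,\quad \limsup_{n\to\infty}\langle T(x_n)+h_n+\varepsilon_nJ(x_n),x_n-x\rangle\le0\ \Longrightarrow\ x_n\to x. \tag{5}$$

We first prove the existence part. The argument combines Browder–Tikhonov regularization, a version of Robinson's normal map [13], and the following theorem of Browder [3]. If $K$ is a nonempty compact convex set in a Euclidean space and $\Phi:K\times[\alpha,1]\to K$ is continuous, then $\{(x,\varepsilon):\Phi(x,\varepsilon)=x\}$ contains a compact connected set that projects onto $[\alpha,1]$.

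**Lemma 3.1** *Let $\Omega$ be bounded, and let $T$ be bounded, continuous and satisfy* (2). *If $\mathrm{VI}(T+C,\Omega)$ has no solution for some completely continuous $C$, then $(T,\Omega)$ has an escaping branch.*

*Proof* We may assume that the norm is admissible. Put $F_\varepsilon=T+C+\varepsilon J$ and
$$S=\{(x,\varepsilon)\in\Omega\times(0,1]:x\text{ solves }\mathrm{VI}(F_\varepsilon,\Omega)\}.$$
By (5), the section of $S$ at each fixed $\varepsilon$ is compact.

*Step 1. For $0<\alpha<1$, the set $S$ contains a compact connected set that projects onto $[\alpha,1]$.*

Let $K_m$ be the convex hull of the first $m$ terms of a dense sequence in $\Omega$. Give its span a Euclidean structure, and identify functionals on the span with vectors. Apply Browder's theorem to the nearest point projection of $x-F_\varepsilon(x)$ onto $K_m$. We obtain a compact connected set $\Sigma_m$ that projects onto $[\alpha,1]$ and consists of pairs $(x,\varepsilon)$ with $x$ solving $\mathrm{VI}(F_\varepsilon,K_m)$.

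Let $(x_m,\varepsilon_m)\in\Sigma_m$ along a subsequence, with $x_m\xrightarrow{w}x$ and $\varepsilon_m\to\varepsilon$. Test with points $u_m\in K_m$ that converge to $x$. Then (5) gives $x_m\to x$, and hence $(x,\varepsilon)\in S$. It follows that $\bigcup_m\Sigma_m$ is relatively compact. So a subsequence of the $\Sigma_m$ converges in the Hausdorff metric, and its limit has the required properties.

*Step 2. Passage to a path.*

For $z\in X^*$, let $P(z)$ minimize $\frac12\|x\|^2-\langle z,x\rangle$ on $\Omega$. Equivalently, $P(z)$ is the unique solution of $\mathrm{VI}(J-z,\Omega)$. By (4), $P$ is continuous, and so is
$$G(z)=(T+C-J)(P(z))+z .$$
For $(x,\varepsilon)\in S$, the point $\zeta(x,\varepsilon)=J(x)-F_\varepsilon(x)$ satisfies $P(\zeta)=x$ and $G(\zeta)=-\varepsilon J(x)$.

Fix $\rho>\sup_\Omega\|x\|$, and let $O_k=\{z:\|G(z)\|<2^{-k}\rho\}$ for $k\ge0$. Then $\zeta(x,\varepsilon)\in O_k$ whenever $\varepsilon\le2^{-k}$. The components of $O_k$ are open and path connected. Call one of them *marked* if it contains $\zeta(x,2^{-k})$ for some $(x,2^{-k})\in S$. By compactness, each $O_k$ has only finitely many marked components.

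Given $n\ge1$, take a set $\Sigma$ from Step 1 with $\alpha=2^{-n}$, and a point $(\bar x,2^{-n})\in\Sigma$. For $k\le n$, let $D_k$ be the component of $O_k$ containing $\zeta(\bar x,2^{-n})$. Then $D_0\supset\dots\supset D_n$. Each $D_k$ is marked. Otherwise
$$\{(x,\varepsilon)\in\Sigma:\varepsilon\le2^{-k},\ \zeta(x,\varepsilon)\in D_k\}$$
would be nonempty, open and closed in $\Sigma$, and would miss the level $\varepsilon=1$.

König's lemma now yields an infinite chain $D_0\supset D_1\supset\cdots$ of components of the sets $O_k$. Choose $z_k\in D_k$ and join $z_k$ to $z_{k+1}$ inside $D_k$. This produces a path $z(t)$, $t\ge0$, with $G(z(t))\to0$.

The point $\gamma(t)=P(z(t))$ solves $\mathrm{VI}(T-f(t),\Omega)$, where
$$f(t)=G(z(t))-C(\gamma(t)).$$
The range of $f$ is relatively compact. If $\gamma(t_n)\to x$ for some $t_n\to\infty$, then $x$ would solve $\mathrm{VI}(T+C,\Omega)$. Hence $\gamma$ is an escaping branch. □

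For the converse, we first construct directions that violate the variational inequality and then choose the perturbation.

**Lemma 3.2** *Let $V:\Omega\to\Omega$ and $\psi:\Omega\to\mathbb R$ be continuous. Suppose that on each bounded subset of $\Omega$ we have $\psi(x)+p(x-V(x))>0$ for some compact seminorm $p$. Then there is a completely continuous $C$ such that*
$$\psi(x)+\langle C(x),x-V(x)\rangle>0\quad\text{for all }x\in\Omega .$$
*If a single $p$ works on all of $\Omega$, then $\sup_\Omega\|C\|\le\|p\|$ can be arranged.*

*Proof* Choose increasing symmetric compact sets $M_j$ such that $|\cdot|_{M_j}$ works for $\|x\|\le j$. Given $x$, let $j$ be the least positive integer with $\|x\|\le j$. Choose $c_x\in M_j$ with $\psi(x)+\langle c_x,x-V(x)\rangle>0$. With $c_x$ fixed, this inequality persists in a ball about $x$ of radius at most $1$.

Combine the $c_x$ by a locally finite partition of unity subordinate to these balls. The resulting mapping is continuous and satisfies the inequality. It sends $\{x\in\Omega:\|x\|\le j\}$ into the closed convex hull of $M_{j+1}$, which is compact. For the last assertion, take all the $M_j$ equal. □

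Klee [12] removes fixed points by retracting onto a closed ray and shifting along it. For nonmonotone $T$, a point of the ray is a usable direction only from nearby. The next lemma therefore performs the shift inside a thin tube, and joins it to a constant mapping through very late points of the branch.

**Lemma 3.3** *Let $T$ satisfy* (CM) *on a closed convex set $\Omega$, possibly unbounded, and suppose that $(T,\Omega)$ has an escaping branch. For each $u_0\in\Omega$, there are a completely continuous $C$ and a continuous $V:\Omega\to\Omega$ such that $V=u_0$ outside a bounded set and*
$$\langle T(x)+C(x),x-V(x)\rangle>0\quad\text{for all }x\in\Omega .$$

*Proof* Say that $u\in\Omega$ is *$p$-good at $x$* if
$$\langle T(x),x-u\rangle+p(x-u)>0 .$$
This relation is open in $(x,u)$ and persists when $p$ increases. By Lemma 3.2, it suffices to construct $V$ so that, on each bounded set, $V(x)$ is $p$-good at $x$ for some compact $p$.

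Every $x\in\Omega$ solves $\mathrm{VI}(T-f,\Omega)$ with $f=T(x)$. We may therefore prepend a segment to the branch so that it starts at $u_0$. By Lemma 2.1, we may assume that the branch $\gamma$ is a homeomorphism onto a bounded closed set $R$, with $\gamma(0)=u_0$. Let $L$ be its compact set of right-hand sides.

*Step 1. Directions towards the branch.*

For each integer $k\ge0$, apply (CM) to $\gamma([k,k+1])$. This gives a radius $r_k>0$ and a compact seminorm $q^{(k)}$ with $\|q^{(k)}\|\le2^{-k}$ such that
$$\langle T(x),x-\gamma(s)\rangle\ge-|x-\gamma(s)|_L-q^{(k)}(x-\gamma(s))$$
for $s\in[k,k+1]$ and $\|x-\gamma(s)\|\le r_k$. Here we used the variational inequality satisfied by $\gamma(s)$. Choose a continuous function $r(s)>0$ with $r(s)\le r_k$ on $[k,k+1]$.

Next apply (CM) to $\{u_0\}$ with a large radius, and add $|\langle T(u_0),\cdot\rangle|+p_0$ to the resulting seminorm. We obtain:

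(a) For each bounded $B\subset\Omega$, there is a compact $p$ such that $u_0$ is $p$-good at every point of $B\setminus\{u_0\}$.

Take such a seminorm for $B_1=\{x\in\Omega:\operatorname{dist}(x,R)\le1\}$, add $|\cdot|_L+\sup_kq^{(k)}+p_0$, and call the result $p_1$. Then:

(b) The point $u_0$ is $p_1$-good on $B_1\setminus\{u_0\}$, and $\gamma(s)$ is $p_1$-good at $x$ whenever $0<\|x-\gamma(s)\|\le r(s)$.

Choose a continuous function $\delta(t)>0$ such that
$$\|\gamma(t)-\gamma(s)\|<r(s)\quad\text{whenever }s\ge0,\ |s-t|\le\delta(t). \tag{6}$$
This is possible because the first inequality defines an open neighbourhood of the diagonal. Put $b(t)=\gamma(\max\{0,t-\delta(t)\})$, and fix $\tau_0>0$ with $b(t)=u_0$ for $t\le2\tau_0$. By (b), both $b(t)$ and $u_0$ are $p_1$-good at $\gamma(t)$ for $t>0$.

*Step 2. There are a continuous $w:[\tau_0,\infty)\to\Omega$ and a compact seminorm $p_2$ such that every point of the segments $[b(t),w(t)]$ and $[u_0,w(t)]$ is $(p_1+p_2)$-good at $\gamma(t)$.*

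Define
$$e(x,z)=p_1(x-z)-\langle T(x),x-z\rangle .$$
This function is convex in $z$. Call $(z,\beta)$ an *end pair* if $\beta>0$ and some sequence in $R$ converges weakly to $z$ while staying at distance at least $\beta$ from $z$.

Every sequence $t_n\to\infty$ has a subsequence along which $\gamma(t_n)$ defines an end pair $(z,\beta)$. Along this subsequence, (2) gives $\limsup e(\gamma(t_n),z)\le0$. Consequently,
$$\inf\{a>0:\ e(\gamma(t),z)<a\beta\text{ for some end pair }(z,\beta)\}$$
is finite for every $t$ and tends to $0$ as $t\to\infty$.

The inequality $e(\gamma(t),z)<a\beta$ is open in $t$. Hence there are a partition $\tau_0<\tau_1<\cdots$ tending to $\infty$, end pairs $(z_j,\beta_j)$, and positive numbers $a_j\to0$ such that
$$e(\gamma(t),z_j)<a_j\beta_j\quad\text{for }t\in I_j:=[\tau_{j-1},\tau_{j+1}].$$
Here $I_0=[\tau_0,\tau_1]$, and terms with index $-1$ are omitted below.

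Let $\mu_j>0$ be the minimum of $\langle T(x),x-u\rangle+p_1(x-u)$ over $x=\gamma(t)$, $u\in\{b(t),u_0\}$ and $t\in I_j$. Put
$$\kappa_j=\min\{\mu_j,\ a_{j-1}\beta_{j-1},\ a_j\beta_j,\ a_{j+1}\beta_{j+1}\},\qquad \eta_j=\frac{\kappa_j}{20a_j}.$$
We claim that there are $w_j\in\Omega$ and $g_j\in X^*$, with $\|g_j\|\le2$, such that
$$e(\gamma(t),w_j)<a_j\beta_j\quad(t\in I_j),\qquad \langle g_j,w_j\rangle\ge\beta_j/2, \tag{7}$$
$$|\langle g_j,v\rangle|\le\eta_j\quad\text{for }v\in\gamma(I_j)\cup b(I_j)\cup\{u_0,w_{j-1},w_{j+1}\}. \tag{8}$$

To see this, let $y_m$ be a sequence defining $(z_j,\beta_j)$, and let $h_m$ be a unit functional that norms $y_m-z_j$. Pass to a subsequence with $h_m\xrightarrow{w}h$. Then $h_m-h\to0$ uniformly on compact sets, and
$$\liminf_{m\to\infty}\langle h_m-h,y_m\rangle\ge\beta_j .$$
Also $e(x,y_m)\to e(x,z_j)$ uniformly for $x\in\gamma(I_j)$, because $T(\gamma(I_j))$ is compact.

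Proceed by induction on $j$, taking $(w_j,g_j)=(y_m,h_m-h)$. Choose $m$ so large that (7) holds, that $|\langle g_{j-1},w_j-z_j\rangle|\le\eta_{j-1}/2$, and that
$$|\langle g_j,v\rangle|\le\eta_j/2\quad\text{on }\gamma(I_j)\cup b(I_j)\cup\{u_0,w_{j-1},z_{j+1}\}.$$
These choices give (8), and the claim is proved.

Let $w$ be piecewise affine with $w(\tau_j)=w_j$, and let $p_2=\sup_j8a_j|\langle g_j,\cdot\rangle|$. This seminorm is compact because $a_j\to0$.

Fix $t\in[\tau_j,\tau_{j+1}]$ and put $x=\gamma(t)$. Write $w(t)=\sum\lambda_iw_i$ as a convex combination and put $d=\sum\lambda_ia_i\beta_i$, where the sums run over $i\in\{j,j+1\}$. Let $u\in\{b(t),u_0\}$, let $0\le s\le1$, and put $v=(1-s)u+sw(t)$. With $\kappa=\max\{\kappa_j,\kappa_{j+1}\}$, we have $d\ge\kappa$. The triangle inequality for $p_1$, together with (7), gives
$$\langle T(x),x-v\rangle+p_1(x-v)\ge(1-s)\kappa-s\,e(x,w(t))\ge(1-s)\kappa-sd .$$
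By (7) and (8), $\langle g_i,v-x\rangle\ge s\lambda_i\beta_i/2-2\eta_i$ for both values of $i$. Therefore
$$p_2(x-v)\ge\sum4a_i\langle g_i,v-x\rangle\ge2sd-\tfrac45\kappa .$$
Adding the two estimates, we obtain
$$\langle T(x),x-v\rangle+(p_1+p_2)(x-v)\ge(1-s)\kappa+sd-\tfrac45\kappa\ge\kappa/5>0 .$$
This completes Step 2.

*Step 3. Construction of $V$.*

Put $p=p_1+p_2$. Choose a continuous $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\tau_0]$ and $1$ on $[2\tau_0,\infty)$. Let $\widetilde w(t)=u_0+\chi(t)(w(t)-u_0)$, understood as $u_0$ for $t\le\tau_0$. Write $s(t,\sigma)=\max\{0,t+(1-\sigma)\delta(t)\}$, and define a continuous mapping by
$$\Lambda(t,\sigma)=\begin{cases}\gamma(s(t,\sigma)),&0\le\sigma\le2,\\ (3-\sigma)\,b(t)+(\sigma-2)\,\widetilde w(t),&2\le\sigma\le3,\\ (4-\sigma)\,\widetilde w(t)+(\sigma-3)\,u_0,&3\le\sigma\le4 .\end{cases}$$
Let $\sigma\in[2,4]$. If $t\le\tau_0$, then $\Lambda(t,\sigma)=u_0$. If $t\ge\tau_0$, then $\Lambda(t,\sigma)$ lies on one of the two segments of Step 2, so it is $p$-good at $\gamma(t)$.

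By Tietze's theorem, $\gamma^{-1}$ has a continuous extension $\theta:\Omega\to[0,\infty)$. Let $U$ consist of those $x\in\Omega$ for which, with $t=\theta(x)$, the following hold:

- $\|x-\gamma(t)\|<1$;
- $\|x-\Lambda(t,\sigma)\|<r(s(t,\sigma))$ for all $\sigma\in[0,2]$;
- either $t<\tau_0$, or $\Lambda(t,\sigma)$ is $p$-good at $x$ for all $\sigma\in[2,4]$.

The set $U$ lies in $B_1$. It is open in $\Omega$ because the ranges of $\sigma$ are compact, and it contains $R$ by (6) and Step 2. Choose a continuous $\sigma:\Omega\to[0,4]$ that equals $0$ on $R$ and $4$ outside $U$. Set
$$V(x)=\Lambda(\theta(x),\sigma(x)).$$

There are four cases.

- If $x\notin U$, then $V(x)=u_0\ne x$, and (a) applies.
- If $x=\gamma(t)$, then $V(x)=\gamma(t+\delta(t))\ne x$, and (b) applies.
- If $x\in U\setminus R$ and $\sigma(x)\le2$, then $V(x)\in R$. Hence $V(x)\ne x$, and (b) applies.
- If $x\in U\setminus R$ and $\sigma(x)\ge2$, then either $\theta(x)<\tau_0$, in which case $V(x)=u_0$ and (b) applies, or $V(x)$ is $p$-good at $x$ by the definition of $U$.

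Thus $V$ has the required properties. □

*Proof of Theorem 3.1* By Theorem 2.1, we may assume (CM). Lemma 3.1 shows that (iii) implies (i). Lemma 3.3 shows that (i) implies (iii), since $u=V(x)$ violates the variational inequality for $T+C$ at $x$. Clearly (ii) implies (i).

Suppose that (ii) fails for some $C$. This mapping is upper semicontinuous and has compact convex values. By the minimax theorem, each $x\in\Omega$ admits $u_x\in\Omega$ such that
$$\min_{y\in C(x)}\langle T(x)+y,x-u_x\rangle>0 .$$
With $u_x$ fixed, this inequality persists near $x$. A partition of unity gives a continuous $V:\Omega\to\Omega$ such that $\langle T(x)+y,x-V(x)\rangle>0$ for all $y\in C(x)$. Apply Lemma 3.2 with $\psi(x)=\langle T(x),x-V(x)\rangle$ and the seminorm defined by $\overline{C(\Omega)}$. It provides a single valued perturbation for which there is no solution, so (i) fails. □

*Remark 3.1* Lemma 3.1 uses only (2). It therefore applies to every bounded continuous mapping that is pseudomonotone in the sense of Brezis. We have not proved the converse for that whole class.

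The criterion also gives the exact scope of the exceptional family alternative.

**Corollary 3.1** *Assume that the norm of the separable reflexive space $X$ is admissible, as it is in Hilbert spaces and in $L^p$, $1<p<\infty$. Let $\Omega$ be a closed convex cone, and let $T:\Omega\to X^*$ be bounded, continuous and satisfy* (WSC) *or* (CM). *Then the following are equivalent.*

(i) *For every completely continuous $C$, either $\mathrm{NCP}(T+C,\Omega)$ has a solution or $(T+C,\Omega)$ has an EFE.*

(ii) *$(T,\Omega)$ has no escaping branch.*

*Proof* If (ii) fails, apply Lemma 3.3 with $u_0=0$. The resulting problem has no solution, and $\langle T(x)+C(x),x\rangle>0$ for large $\|x\|$. On an EFE this quantity would equal $-t_r\|x_r\|^2$. So (i) fails.

Assume (ii), and put $\Omega_r=\{x\in\Omega:\|x\|\le r\}$. By the sum rule for normal cones, a solution $x$ of any problem $\mathrm{VI}(F,\Omega_r)$ solves $\mathrm{VI}(F+\lambda J,\Omega)$ for some $\lambda\ge0$, where $\lambda=0$ unless $\|x\|=r$.

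Suppose that $\gamma$ is an escaping branch of $(T,\Omega_r)$, with right-hand sides $f(t)$ and multipliers $\lambda(t)$. Testing with $u=0$ shows that $\lambda$ is bounded. Moreover, $\lambda(t)\to0$. Otherwise, testing with a weak cluster point and using (5) would give a convergent sequence $\gamma(t_n)$ with $t_n\to\infty$. Since $J\circ\gamma$ is continuous and bounded, the range of $f(t)-\lambda(t)J(\gamma(t))$ is relatively compact. Hence $\gamma$ is an escaping branch of $(T,\Omega)$, contrary to (ii).

By Theorem 3.1, each $\mathrm{VI}(T+C,\Omega_r)$ has a solution $x_r$. If one of the multipliers vanishes, that point solves $\mathrm{NCP}(T+C,\Omega)$. Otherwise $\{x_r\}$ is an EFE. □

For monotone mappings, sequences can replace paths, and the result becomes quantitative. Given $A:X\to2^{X^*}$, let $E(A)$ be the set of all limits of sequences $f_n\in A(x_n)$ for which $\{x_n\}$ has no convergent subsequence.

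**Theorem 3.2** *Let $X$ be separable and reflexive, and let $A$ be maximal monotone with domain contained in a bounded closed convex set $\Omega$. For every $f\in X^*$,*
$$\inf\Big\{\sup_\Omega\|C\|:\ f\notin A(x)+C(x)\text{ for all }x\in\Omega\Big\}=\operatorname{dist}(f,E(A)),$$
*where $C$ ranges over the completely continuous mappings on $\Omega$, and $\inf\emptyset=\infty$.*

*Proof* For $\lambda>0$, $y\in X$ and $h\in X^*$, the inclusion $h\in A(x)+\lambda J(x-y)$ has a unique solution [14]. By monotonicity and (4), it depends continuously on $(\lambda,y,h)$.

Suppose that $\sup_\Omega\|C\|<\operatorname{dist}(f,E(A))$. Schauder's theorem, applied to $x\mapsto(A+n^{-1}J)^{-1}(f-C(x))$, gives $x_n$ such that
$$f-C(x_n)-n^{-1}J(x_n)\in A(x_n).$$
Along a subsequence, the left side converges to a point outside $E(A)$. Hence a further subsequence of $x_n$ converges. Its limit satisfies $f\in A(x)+C(x)$, because the graph of $A$ is closed.

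For the reverse inequality, we may add a constant to $C$. So it suffices to find arbitrarily small perturbations when $f\in E(A)$.

Choose $f_n\in A(x_n)$ with $\|f_n-f\|\le n^{-2}$, $x_n\xrightarrow{w}z$ and $\|x_n-z\|\ge\beta>0$. Passing to a subsequence, assume that a unit functional norming $x_n-z$ has modulus at most $\beta/4$ at $x_{n+1}-z$. For $0\le s\le1$, put $y(n+s)=(1-s)x_n+sx_{n+1}$. Then $\|y(n+s)-z\|$ is at least each of
$$(1-s)\|x_n-z\|-\beta/4,\qquad s\|x_{n+1}-z\|-(1-s)\|x_n-z\| .$$
Twice the first bound plus the second gives $\|y(t)-z\|\ge\beta/6$. Since $y(t)\xrightarrow{w}z$, the path $y$ is escaping.

Define a continuous path $\gamma$ by
$$f(t):=f-t^{-1}J(\gamma(t)-y(t))\in A(\gamma(t)).$$
For $t\in[n,n+1]$, apply monotonicity with $(x_n,f_n)$ and $(x_{n+1},f_{n+1})$, and take the corresponding convex combination. This gives
$$\langle J(\gamma(t)-y(t)),\gamma(t)-y(t)\rangle\le t\,n^{-2}\operatorname{diam}\Omega\longrightarrow0 .$$
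Thus $\gamma$ is escaping, and $f(t)\to f$.

Given $\varepsilon>0$, choose $t_0$ such that the compact set $M=\{0\}\cup\{f(t)-f:t\ge t_0\}$ lies in the ball of radius $\varepsilon$. By Lemma 2.1, $\gamma([t_0,\infty))$ contains an injective escaping path $\widetilde\gamma$. Extend $\widetilde\gamma^{-1}$ continuously to $\theta:\Omega\to[0,\infty)$. Klee's mapping $V(x)=\widetilde\gamma(\theta(x)+1)$ has no fixed point, and monotonicity gives
$$\langle h-f,x-V(x)\rangle\ge-|x-V(x)|_M\quad\text{for }h\in A(x).$$
Apply Lemma 3.2 with $\psi(x)=-|x-V(x)|_M$ and $p=|\cdot|_M+\varepsilon p_0$. We obtain a completely continuous $C$ with $\sup_\Omega\|C\|\le2\varepsilon$ and
$$\langle h+C(x)-f,x-V(x)\rangle>0\quad\text{for all }h\in A(x).$$
Hence $f\notin A(x)+C(x)$ for every $x\in\Omega$. □

In particular, the $(S)_+$ hypothesis cannot be weakened for monotone mappings if the conclusion is to hold on all subsets.

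**Corollary 3.2** *Let $\Omega$ be a nonempty weakly compact convex subset of a separable reflexive Banach space, and let $T:\Omega\to X^*$ be bounded, continuous and monotone.*

(i) *$(T,\Omega)$ is stably solvable if and only if, for every compact $L\subset X^*$, the solutions of the problems $\mathrm{VI}(T-f,\Omega)$, $f\in L$, form a compact set.*

(ii) *$(T,K)$ is stably solvable for every nonempty closed convex $K\subset\Omega$ if and only if $T$ is of class $(S)_+$.*

*Proof* Let $N_K$ denote the normal cone mapping of $K$. The sum $T+N_K$ is maximal monotone [14]. By Theorem 3.2, $(T,K)$ is stably solvable exactly when $E(T+N_K)=\emptyset$. This proves (i).

If $T$ is of class $(S)_+$, then $E(T+N_K)=\emptyset$ for every $K$, as one sees by testing a sequence of solutions with a weak cluster point.

Suppose that $T$ is not of class $(S)_+$. Then there is a sequence $x_n\xrightarrow{w}z$ without convergent subsequences such that $\langle T(x_n),x_n-z\rangle\to0$ and $T(x_n)\xrightarrow{w}f$. After passing to a subsequence, we have
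$$|\langle T(x_n)-f,x_m-z\rangle|\le1/\max\{m,n\}\quad\text{for }m\ne n .$$
Let $K$ be the closed convex hull of the $x_n$. Then
$$\varepsilon_n:=\sup_{u\in K}\langle T(x_n)-f,x_n-u\rangle\longrightarrow0 .$$
Put $\lambda_n=\sqrt{\varepsilon_n}+1/n$, and let $y_n$ solve $f\in(T+N_K)(y_n)+\lambda_nJ(y_n-x_n)$. By monotonicity,
$$\lambda_n\langle J(y_n-x_n),y_n-x_n\rangle\le\langle T(y_n)-f,x_n-y_n\rangle\le\varepsilon_n .$$
Hence $y_n-x_n\to0$, and so $f\in E(T+N_K)$. Therefore $(T,K)$ is not stably solvable. □
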